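# A FREDHOLM ALTERNATIVE FOR THE ROBUST ISOLATED CALMNESS IN CONIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** The robust isolated calmness of the Karush-Kuhn-Tucker (KKT) solution mapping consists of two estimates: after a perturbation of size $t$, every nearby KKT point lies within $O(t)$ of the reference point, and at least one does. Ding, Sun and Zhang proved that, at a locally optimal solution of a $C^2$-cone reducible problem, the first estimate implies the second. We prove the converse when the constraint set is also semialgebraic or, more generally, definable in an o-minimal structure. The second estimate is needed only along a dense set of directions. If it is attained by local minimizers of the perturbed problems, then the local optimality of the reference point becomes a conclusion. For semi-definite programming with $C^3$ data, a local minimizer therefore either has robust isolated calmness or admits an open cone of perturbations that leave no KKT point within $o(\sqrt t)$. Examples show that neither cone reducibility nor definability can be omitted.

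**1. Introduction.** Fix finite dimensional real Euclidean spaces $\mathcal X$ and $\mathcal Y$, twice continuously differentiable functions $f:\mathcal X\to\Re$ and $G:\mathcal X\to\mathcal Y$, and a nonempty closed convex set $\mathcal K\subset\mathcal Y$. Each $p=(a,b)\in\mathcal X\times\mathcal Y$ defines the problem

$$\min\ f(x)-\langle a,x\rangle\quad\text{s.t.}\quad G(x)+b\in\mathcal K. \tag{1}$$

With $L(x;y):=f(x)+\langle y,G(x)\rangle$, its KKT system is

$$a=\nabla_xL(x;y),\qquad y\in\mathcal N_{\mathcal K}(G(x)+b), \tag{2}$$

where $\mathcal N_{\mathcal K}$ denotes the normal cone. We write $X(p)$ for the set of locally optimal solutions of (1), $S_{\rm KKT}(p)$ for the solution set of (2), and $M(x,p):=\{y\mid (x,y)\in S_{\rm KKT}(p)\}$. A point $x$ is stationary if $M(x,p)\ne\emptyset$. A reference point $(\bar x,\bar y)\in S_{\rm KKT}(0)$ is fixed throughout.

The robust isolated calmness of $S_{\rm KKT}$ makes two assertions about small $p$:

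- *isolated calmness*: every point of $S_{\rm KKT}(p)$ in a fixed neighborhood of $(\bar x,\bar y)$ is at distance $O(\|p\|)$ from $(\bar x,\bar y)$;
- *inner calmness*: some point of $S_{\rm KKT}(p)$ is at distance $O(\|p\|)$ from $(\bar x,\bar y)$.

Suppose that $\mathcal K$ is $C^2$-cone reducible and that $\bar x$ is locally optimal and satisfies the Robinson constraint qualification (RCQ). Ding, Sun and Zhang [5] show that the first assertion then implies the second, and that it is equivalent to the strict Robinson constraint qualification (SRCQ) together with the second order sufficient condition (SOSC). Does the second assertion imply the first? For a square linear system the two assertions are injectivity and surjectivity, so we are asking for a Fredholm alternative.

The following example shows that the answer depends on the second order structure of $\mathcal K$.

EXAMPLE 1. Let $\chi\ge0$ be a piecewise polynomial $C^2$ function on $\Re$ that equals $1$ on $[-1/2,1/2]$ and $0$ outside $(-1,1)$. For $u\in\Re^2$ put

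$$\varphi(u):=\tfrac12\chi(u_2/u_1)(u_1^2+4u_2^2)+\tfrac12\chi(u_1/u_2)(4u_1^2+u_2^2),$$

where a term with an undefined quotient is zero. The gradient of $\varphi$ is Lipschitz continuous, so $\varphi+\frac\rho2\|\cdot\|^2$ is convex for some $\rho>0$. Let $\mathcal K$ be its epigraph, which is semialgebraic. Let $G$ be the identity and $f(u,s):=s-\frac\rho2\|u\|^2$. Since $\varphi\ge0$ vanishes on the diagonals, the origin is a non-isolated minimizer. Hence isolated calmness fails.

For small $a=(a',a_3)$ and $b=(b',b_3)$, set $v:=u+b'$ and $c:=a'-\rho b'$. Eliminating $s$ turns (1) into the minimization of

$$(1-a_3)\varphi(v)-\tfrac12\rho a_3\|v\|^2-\langle c,v\rangle .$$

If $c\ne0$ and $|c_2|\le|c_1|$, then $v=\big(c_1/(1-a_3-\rho a_3),\,c_2/(4-4a_3-\rho a_3)\big)$ is a strict local minimizer. The case $|c_1|\le |c_2|$ is symmetric, and $v=0$ is stationary if $c=0$. The multiplier is $a-\nabla f(x)$, so $S_{\rm KKT}$ is inner calm.

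Earlier work starts from isolated calmness or from stronger properties. Dontchev and Rockafellar [6] characterize the robust isolated calmness for nonlinear programming, and Mohammadi, Mordukhovich and Sarabi [13] extend the theorem of [5] to parabolically regular sets. In [5], the SOSC is also derived from the Aubin property, by way of a theorem of Fusek [9]. The Aubin property has since been shown to be equivalent to strong regularity [3, 12]. It is an existence estimate at all nearby KKT points, and it is strictly stronger than the robust isolated calmness [5, Example 4]. Inner calmness [1], called Lipschitz lower semi-continuity in [11], is the same estimate at the reference point alone.

The closest precedent that we know comes from linear complementarity theory. Gowda [10] proves that a symmetric copositive matrix whose linear complementarity problem is solvable for every right-hand side must be strictly copositive. This answers our question for a quadratic form minimized over the nonnegative orthant, with $\bar x=0$. For nonsymmetric copositive matrices, solvability does not even force the homogeneous problem to have a unique solution [14].

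We show here that the answer is positive for every $C^2$-cone reducible set that is definable in an o-minimal structure. This covers polyhedra, second-order cones, positive semi-definite (PSD) cones, the epigraph cones of the Ky Fan norms, and products of these. No constraint qualification is assumed, and $f$ and $G$ are arbitrary $C^2$ functions. Our main result, Theorem 14, also strengthens the implication in two ways.

- It suffices to find, along a dense set of directions, KKT points whose primal parts move at a Lipschitz rate and whose multipliers merely converge.
- If these primal parts are local minimizers of the perturbed problems, then $\bar x$ need not be assumed locally optimal.

Example 3 shows that the implication fails for a $C^2$-cone reducible set that is not definable.

Section 2 collects definitions and known results. Section 3 treats the linearized KKT system. Section 4 contains the main theorem, its consequences and the remaining examples, and Section 5 concludes.

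**2. Preliminaries.** We begin with the properties to be compared.

DEFINITION 1. *The mapping $S_{\rm KKT}$ is isolated calm (at the origin for $(\bar x,\bar y)$) if there are $\kappa>0$ and a neighborhood $\mathcal V$ of $(\bar x,\bar y)$ such that*

$$\|(x,y)-(\bar x,\bar y)\|\le\kappa\|p\| \tag{3}$$

*for all small $p$ and all $(x,y)\in S_{\rm KKT}(p)\cap\mathcal V$. It is inner calm if there is $\kappa>0$ such that, for every small $p$, some $(x,y)\in S_{\rm KKT}(p)$ satisfies (3). It is robustly isolated calm if it has both properties.*

DEFINITION 2. *A vector $p\in\mathcal X\times\mathcal Y$ is a calm direction if there are $t_k\downarrow0$, $p^k\to p$ and $(x^k,y^k)\in S_{\rm KKT}(t_kp^k)$ such that*

$$\|x^k-\bar x\|=O(t_k),\qquad y^k\to\bar y .$$

*The set of calm directions is denoted by $\mathcal D$. The subset for which one can also take $x^k\in X(t_kp^k)$ is denoted by $\mathcal D_{\min}$.*

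Inner calmness clearly gives $\mathcal D=\mathcal X\times\mathcal Y$.

DEFINITION 3 ([2, Definition 3.135]). *The set $\mathcal K$ is $C^2$-cone reducible if, near each $u\in\mathcal K$, it coincides with $\Xi^{-1}(\mathcal Q)$ for some pointed closed convex cone $\mathcal Q$ and some $C^2$ mapping $\Xi$ with $\Xi(u)=0$ and $\Xi'(u)$ onto.*

From now on $\mathcal K$ is $C^2$-cone reducible. Let $\Pi_{\mathcal K}$ be the metric projection and $\mathcal T_{\mathcal K}$ the tangent cone. Put

$$\bar z:=G(\bar x)+\bar y,\qquad A:=G'(\bar x),\qquad C:=\mathcal T_{\mathcal K}(G(\bar x))\cap\bar y^\perp .$$

The critical cone of the unperturbed problem is $A^{-1}C=\{d\mid Ad\in C\}$. The polar of $C$ is denoted by $C^\circ$.

LEMMA 4 ([5, (18), (19) and Lemma 10]). *There is a self-adjoint operator $\mathcal H$ on $\mathcal Y$ such that the sigma term of $\mathcal K$ at $(G(\bar x),\bar y)$ equals $-\langle u,\mathcal Hu\rangle$ for $u\in C$. The directional derivative $\Pi_0:=\Pi_{\mathcal K}'(\bar z;\cdot)$ exists, and*

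$$u=\Pi_0(\zeta)\iff \zeta-u-\mathcal Hu\in\mathcal N_C(u).$$

Set $H:=\nabla^2_{xx}L(\bar x;\bar y)+A^*\mathcal HA$. The RCQ is the condition $A\mathcal X+\mathcal T_{\mathcal K}(G(\bar x))=\mathcal Y$, and the SRCQ is

$$A\mathcal X+C=\mathcal Y. \tag{4}$$

Condition (4) implies the RCQ and $M(\bar x,0)=\{\bar y\}$. It also gives $\ker A^*\cap C^\circ=\{0\}$, so there is $\kappa_0>0$ with

$$\|\eta\|\le\kappa_0\|A^*\eta\|\quad\forall\,\eta\in C^\circ. \tag{5}$$

We use the SOSC only when (4) holds. In that case it reads

$$\langle d,Hd\rangle>0\quad\forall\,d\in A^{-1}C\setminus\{0\}. \tag{6}$$

We call $H$ copositive on $A^{-1}C$ if the corresponding weak inequality holds.

THEOREM 5 ([5, Theorems 7 and 24 and Section 3]).

(i) *Under the RCQ, for $(x,p)$ near $(\bar x,0)$, each $x\in X(p)$ is stationary and $M$ is upper semi-continuous at $(x,p)$.*

(ii) *If $\bar x\in X(0)$ and the SRCQ holds, then $H$ is copositive on $A^{-1}C$.*

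(iii) *The SRCQ and the SOSC imply that $\bar x\in X(0)$, that $X$ is lower semi-continuous at $0$ for $\bar x$, and that $S_{\rm KKT}$ is robustly isolated calm. Conversely, they hold if $\bar x\in X(0)$, the RCQ holds and $S_{\rm KKT}$ is isolated calm.*

Consider the normal mapping

$$\Psi(x,z):=\big(\nabla f(x)+G'(x)^*(z-\Pi_{\mathcal K}(z)),\ \Pi_{\mathcal K}(z)-G(x)\big).$$

The substitution $z=G(x)+b+y$ identifies $S_{\rm KKT}(p)$ with $\Psi^{-1}(p)$. The mapping $\Psi$ is locally Lipschitz continuous, and its directional derivative at $\bar w:=(\bar x,\bar z)$ is

$$\Psi_0(\xi,\zeta)=\big(\nabla^2_{xx}L(\bar x;\bar y)\xi+A^*(\zeta-\Pi_0(\zeta)),\ \Pi_0(\zeta)-A\xi\big).$$

Hence

$$\Psi(\bar w+w)=\Psi_0(w)+o(\|w\|). \tag{7}$$

By Lemma 4, the linear change of variables

$$c=a-A^*\mathcal Hb,\qquad \eta=\zeta-(I+\mathcal H)(A\xi+b) \tag{8}$$

turns the equation $\Psi_0(\xi,\zeta)=(a,b)$ into the *linearized KKT system*

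$$H\xi+A^*\eta=c,\qquad A\xi+b\in C,\qquad \eta\in C^\circ,\qquad\langle\eta,A\xi+b\rangle=0. \tag{9}$$

The next lemma uses standard first order arguments (cf. [2, Chapter 4]).

LEMMA 6. *Let $p=(a,b)\in\mathcal D$, with sequences as in Definition 2. Let $w^k=(x^k,z^k)\in\Psi^{-1}(t_kp^k)$ correspond to $(x^k,y^k)$.*

(i) *We have $b\in A\mathcal X+C$. Consequently, the SRCQ holds if the $b$-components of the calm directions are dense in $\mathcal Y$.*

(ii) *Under the SRCQ, a subsequence of $(w^k-\bar w)/t_k$ converges to some $w$ with $\Psi_0(w)=p$.*

*Proof.* (i) Write $p^k=(a^k,b^k)$. Along a subsequence, $(x^k-\bar x)/t_k\to\xi$, and

$$u^k:=(G(x^k)+t_kb^k-G(\bar x))/t_k\to A\xi+b\in\mathcal T_{\mathcal K}(G(\bar x)).$$

Since $\langle y^k,u^k\rangle\ge0\ge\langle\bar y,u^k\rangle$ and $y^k\to\bar y$, the limit belongs to $C$. For the second assertion, note that a dense convex subset of $\mathcal Y$ equals $\mathcal Y$.

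(ii) We have $w^k\to\bar w$. Suppose that $\|w^k-\bar w\|/t_k$ is unbounded. By (7), a subsequence of $(w^k-\bar w)/\|w^k-\bar w\|$ then tends to a unit vector $(0,\zeta)$ with $\Psi_0(0,\zeta)=0$. This means that $\zeta\in\ker A^*\cap C^\circ$, contrary to (5). So the quotients are bounded, and (7) gives the claim. □

Finally, "definable" refers to a fixed o-minimal structure on the real field. The reader may read it as "semialgebraic". We need the following facts from [7].

(D1) Sets described by first order formulas in definable sets are definable. A definable subset of $\Re$ is a finite union of points and intervals.

(D2) A definable set-valued mapping has a definable selection on its domain. A definable mapping is $C^1$ on an open definable set that is dense in the interior of its domain.

(D3) For a definable $E\subset\Re^n$, the following are equivalent: $E$ has empty interior; $E$ is nowhere dense; $E$ has measure zero; $\dim E<n$.

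(D4) Definable mappings do not increase dimension, and $\dim({\rm cl}\,E\setminus E)<\dim E$ for nonempty definable $E$. If $E\subset\Re^m\times\Re^l$ is definable and $\dim E\le m$, then the points of $\Re^m$ with an infinite fiber form a definable set of dimension less than $m$.

If $\mathcal K$ is definable, then so are $C$, $\Pi_{\mathcal K}$, $\Pi_0$ and $\Psi_0$, whatever $f$ and $G$ are.

**3. The solvability of the linearized KKT system.** In this section $H$ is any self-adjoint operator, $A$ is any linear operator, and $C$ is any definable closed convex cone. To a solution of (9) we attach the value

$$V:=\langle c,\xi\rangle-\tfrac12\langle\xi,H\xi\rangle .$$

We shall differentiate $V$ along definable curves. This device is familiar in semialgebraic variational analysis, for example from the work of Drusvyatskiy and Ioffe [8].

LEMMA 7. *Every solution of (9) satisfies*

$$2V=\langle c,\xi\rangle-\langle b,\eta\rangle=\langle\xi,H\xi\rangle-2\langle b,\eta\rangle. \tag{10}$$

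*Along a differentiable curve $t\mapsto(c,b,\xi,\eta)$ that satisfies (9) on an open interval,*

$$\dot V=\langle\dot c,\xi\rangle-\langle\dot b,\eta\rangle. \tag{11}$$

*Proof.* By (9), $\langle\xi,H\xi\rangle=\langle c,\xi\rangle+\langle b,\eta\rangle$, which gives (10). The function $s\mapsto\langle\eta(t),A\xi(s)+b(s)\rangle$ is nonpositive and vanishes at $s=t$. Hence $\langle\eta,A\dot\xi+\dot b\rangle=0$, and

$$\dot V=\langle\dot c,\xi\rangle+\langle c-H\xi,\dot\xi\rangle=\langle\dot c,\xi\rangle+\langle\eta,A\dot\xi\rangle=\langle\dot c,\xi\rangle-\langle\dot b,\eta\rangle .\qquad\square$$

The following proposition is the central step.

PROPOSITION 8. *Let $R_+$ be the set of $c\in\mathcal X$ for which (9) with $b=0$ has a solution satisfying $\langle\xi,H\xi\rangle\ge0$. If $R_+$ is dense in $\mathcal X$, then (6) holds.*

*Proof.* Suppose that $0\ne d\in A^{-1}C$ and $\langle d,Hd\rangle\le0$. Take any $e$ with $\langle e,d\rangle>0$, and put

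$$c(t):=-Hd+te .$$

We claim that $c(t)\notin R_+$ for all small $t>0$.

Otherwise, (D1) and (D2) provide a $C^1$ curve $(\xi(t),\eta(t))$, $0<t<2t_0$, that solves (9) for $(c(t),0)$ and satisfies $\langle\xi,H\xi\rangle\ge0$. By Lemma 7,

$$V\ge0,\qquad 2V=\langle c(t),\xi\rangle,\qquad\dot V=\langle e,\xi\rangle .$$

Since $H$ is self-adjoint and $\langle Ad,\eta\rangle\le0$, we obtain

$$t\dot V-2V=\langle Hd,\xi\rangle=\langle d,c(t)\rangle-\langle Ad,\eta\rangle\ge t\langle e,d\rangle .$$

Thus $(V/t^2)'\ge\langle e,d\rangle/t^2$. Integration over $[t,t_0]$ yields

$$0\le\frac{V(t)}{t^2}\le\frac{V(t_0)}{t_0^2}-\langle e,d\rangle\Big(\frac1t-\frac1{t_0}\Big).$$

This is impossible for small $t$, and the claim follows.

The definable set $\mathcal X\setminus R_+$ therefore contains an initial open segment of every ray from $-Hd$ into an open half-space. Integration in polar coordinates shows that it has positive measure. By (D3) it has an interior point, contrary to the density of $R_+$. □

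Taking $A=I$ extends Gowda's theorem [10] from the orthant to all definable cones.

COROLLARY 9. *Let $H$ be self-adjoint and copositive on a definable closed convex cone $C$. The inclusion $c\in H\xi+\mathcal N_C(\xi)$ is solvable for every $c$ if and only if $\langle d,Hd\rangle>0$ for all $d\in C\setminus\{0\}$.*

*Proof.* Necessity follows from Proposition 8. For sufficiency, minimize the function $\frac12\langle\xi,H\xi\rangle-\langle c,\xi\rangle$, which is coercive on $C$. □

A dense set of pairs $(c,b)$ may miss the subspace $b=0$, and solutions might escape to infinity as $b\to0$. The next lemma provides the control needed to pass to this limit.

LEMMA 10. *Assume (4). Let $W\subset\mathcal X\times\mathcal Y$ be open, dense and definable, and let $(\xi,\eta)$ be a $C^1$ function of $(c,b)\in W$ that solves (9). Then there is $\beta\in\mathcal Y$ with the following property. For each $c^*$ in a dense subset of $\mathcal X$, there are $r,\tau_0>0$ such that*

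$$v(c,\tau):=V(c,\tau\beta)$$

*is defined and bounded for $\|c-c^*\|\le r$ and $0<\tau\le\tau_0$.*

*Proof.* The complement of $W$ has measure zero. By Fubini's theorem there is $\beta$ for which

$$E:=\{(c,\tau)\mid\tau>0,\ (c,\tau\beta)\notin W\}$$

has measure zero. Then $\dim E\le\dim\mathcal X$. By (D4), the points $c^*$ with $(c^*,0)\notin{\rm cl}\,E$ are dense in $\mathcal X$.

Fix such a point. Choose $r,\tau_0>0$ so that $v$ is defined for $\|c-c^*\|<3r$ and $0<\tau<2\tau_0$. On this region, (11) gives $\nabla_cv=\xi$ and $\partial_\tau v=-\langle\beta,\eta\rangle$. By (5) and the first equation of (9), there is $\ell>0$ with

$$|\partial_\tau v|\le\ell(1+\|\nabla_cv\|).$$

Decrease $\tau_0$ so that $\ell\tau_0\le r$.

Take $(c,\tau)$ with $\|c-c^*\|\le r$ and $0<\tau\le\tau_0$. By Peano's theorem, each of the two equations

$$\frac{dc}{d\tau}=\pm\,\ell\,\frac{\nabla_cv}{1+\|\nabla_cv\|}$$

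has a solution starting at this point. Its speed is at most $\ell$, so it extends to time $\tau_0$ and stays within $2r$ of $c^*$. Writing $g=\|\nabla_cv\|$, we have along this solution

$$\pm\frac{dv}{d\tau}\ge\frac{\ell g^2}{1+g}-\ell(1+g)\ge-2\ell .$$

Using both signs, we conclude that

$$|v(c,\tau)|\le2\ell\tau_0+\max\{|v(c',\tau_0)|\mid\|c'-c^*\|\le2r\}.\qquad\square$$

PROPOSITION 11. *In the setting of Lemma 10, each of the following conditions implies (6):*

(a) *$H$ is copositive on $A^{-1}C$;*

(b) *the partial derivative $\partial_c\xi$ is positive semi-definite on $W$.*

*Proof.* By Proposition 8, it suffices to show that each point $c^*$ given by Lemma 10 lies in ${\rm cl}\,R_+$. By (5), $\eta$ stays bounded whenever $c$ and $\xi$ do. Moreover, limits of solutions of (9) are solutions.

(a) Choose $\lambda$ with $\lambda r^2>2\sup|v|$, the supremum being taken over the region in Lemma 10. The function $v(\cdot,\tau)+\lambda\|\cdot-c^*\|^2$ attains its minimum over the ball $\|c-c^*\|\le r$ at an interior point $c_\tau$. Hence

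$$\|\xi(c_\tau,\tau\beta)\|=\|\nabla_cv(c_\tau,\tau)\|\le2\lambda r .$$

Letting $\tau\downarrow0$ along a subsequence, we obtain a solution of (9) with $b=0$ and $\|c-c^*\|\le r$. Copositivity gives $c\in R_+$. Since $r$ may be decreased at will, $c^*\in{\rm cl}\,R_+$.

(b) The functions $v(\cdot,\tau)$ are now convex and uniformly bounded on the ball. Their gradients $\xi$, and with them $\eta$, are therefore uniformly bounded for $\|c-c^*\|\le r/2$. Choose $\delta\in(0,1)$ with $\delta\|c^*\|\le r/2$, and put $g_\tau(s):=v(sc^*,\tau)$ for $|s-1|\le\delta$. By (10),

$$sg_\tau'(s)-2g_\tau(s)=\tau\langle\beta,\eta\rangle=O(\tau)$$

uniformly in $s$. Hence $g_\tau(s)=s^2g_\tau(1)+O(\tau)$, and convexity gives

$$0\le g_\tau(1+\delta)+g_\tau(1-\delta)-2g_\tau(1)=2\delta^2v(c^*,\tau)+O(\tau).$$

Thus any cluster point of $(\xi,\eta)(c^*,\tau\beta)$ as $\tau\downarrow0$ solves (9) for $(c^*,0)$ with $V\ge0$. By (10), $c^*\in R_+$. □

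**4. The inner calmness of $S_{\rm KKT}$.** Condition (a) of Proposition 11 will come from the local optimality of $\bar x$. To obtain condition (b) from the local optimality of the perturbed points, we need convergence of derivatives.

LEMMA 12. *Let $\mathcal K$ be definable. There is an open dense definable set $Z\subset\mathcal Y$ on which $\Pi_0$ is $C^1$ and which has the following property. If $\zeta^k\to\zeta\in Z$ and $t_k\downarrow0$, then $\Pi_{\mathcal K}$ is $C^1$ near $\bar z+t_k\zeta^k$ for large $k$, and*

$$\Pi_{\mathcal K}'(\bar z+t_k\zeta^k)\to\Pi_0'(\zeta).$$

*Proof.* Let $m=\dim\mathcal Y$. Let $N$ be the set of $(\zeta,t)$ with $t>0$ such that $\Pi_{\mathcal K}$ is not $C^1$ near $\bar z+t\zeta$. By (D2) and (D3), $\dim N\le m$. On the rest of $\mathcal Y\times(0,\infty)$, the mapping $J(\zeta,t):=\Pi'_{\mathcal K}(\bar z+t\zeta)$ is bounded, continuous and definable. Its graph has dimension $m+1$.

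Apply (D4) to $N$ and to this graph. We obtain an open dense definable set $Z$ such that, for $\zeta\in Z$, we have $(\zeta,0)\notin{\rm cl}\,N$ and $J$ has only finitely many cluster values at $(\zeta,0)$. The set of these values is a decreasing intersection of compact connected sets, namely the closures of the images of small half-balls. It is therefore a single point $J_0(\zeta)$.

It follows that $J(\cdot,t)\to J_0$ locally uniformly on $Z$. Now $J(\cdot,t)$ is the derivative of $\zeta\mapsto(\Pi_{\mathcal K}(\bar z+t\zeta)-\Pi_{\mathcal K}(\bar z))/t$, and these mappings converge to $\Pi_0$. Hence $\Pi_0$ is $C^1$ on $Z$ with derivative $J_0$. □

PROPOSITION 13. *If $\mathcal K$ is definable and $\mathcal D_{\min}$ is dense, then the SRCQ and the SOSC hold.*

*Proof.* The SRCQ follows from Lemma 6(i). Let $\Omega$ be the set of $w\in\mathcal X\times Z$ at which $\Psi_0'(w)$ is nonsingular. By (D3), (D4) and Sard's theorem, the definable set

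$$E:=\Psi_0\big((\mathcal X\times\mathcal Y)\setminus\Omega\big)$$

is nowhere dense. Let $\Omega_+$ be the set of $w\in\Omega$ at which the $\mathcal X\to\mathcal X$ block of $\Psi_0'(w)^{-1}$ has a nonnegative quadratic form. We claim that

$$\mathcal D_{\min}\setminus E\subset\Psi_0(\Omega_+). \tag{12}$$

Let $p\in\mathcal D_{\min}\setminus E$. Take $w^k=(x^k,z^k)$ and $w$ as in Lemma 6(ii), with $x^k\in X(t_kp^k)$. Then $w\in\Omega$. By Lemma 12, $\Psi$ is $C^1$ near $w^k$ for large $k$, and

$$\Psi'(w^k)=\begin{bmatrix}\nabla^2_{xx}L(x^k;y^k)&G'(x^k)^*(I-\Pi'_{\mathcal K}(z^k))\\-G'(x^k)&\Pi'_{\mathcal K}(z^k)\end{bmatrix}\longrightarrow\Psi_0'(w).$$

Fix a large $k$ and write $t_kp^k=(\hat a,\hat b)$. The mapping $\Psi$ has a $C^1$ local inverse at $w^k$. Let $x(a)$ be the first component of this inverse at $(a,\hat b)$.

The point $y^k$ is isolated in the convex set $M(x^k,\hat a,\hat b)$, so it is the only element of that set. By Theorem 5(i), for $a$ near $\hat a$, the only stationary point for $(a,\hat b)$ near $x^k$ is $x(a)$. In particular, the local minimizer $x^k$ is strict.

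Now minimize $f-\langle a,\cdot\rangle$ over the feasible points in a small closed ball around $x^k$. As $a\to\hat a$, the minimizers tend to $x^k$. They are therefore stationary and equal to $x(a)$. Adding the optimality inequalities for $a$ and $\hat a$ gives

$$\langle a-\hat a,x(a)-x^k\rangle\ge0 .$$

Thus $x'(\hat a)$, which is the $\mathcal X\to\mathcal X$ block of $\Psi'(w^k)^{-1}$, has a nonnegative quadratic form. Letting $k\to\infty$ proves (12).

By (12), the definable set $\Psi_0(\Omega_+)$ is dense. By (D2) and (D3), $\Psi_0$ has a $C^1$ right inverse with values in $\Omega_+$ on an open dense definable set. The derivative of this right inverse is $(\Psi_0')^{-1}$. After the substitution (8), it becomes a solution of (9) that satisfies condition (b) of Proposition 11. Hence (6) holds. □

We can now state the main result.

THEOREM 14. *Let $\mathcal K$ be $C^2$-cone reducible and definable, and let $(\bar x,\bar y)\in S_{\rm KKT}(0)$. The following are equivalent:*

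(i) *the SRCQ and the SOSC hold;*

(ii) *$\bar x\in X(0)$ and $S_{\rm KKT}$ is robustly isolated calm;*

(iii) *$\bar x\in X(0)$ and $S_{\rm KKT}$ is inner calm;*

(iv) *$\bar x\in X(0)$ and $\mathcal D$ is dense in $\mathcal X\times\mathcal Y$;*

(v) *$\bar x\in X(0)$ and $\Psi_0$ has dense range;*

(vi) *$\bar x\in X(0)$, the set $\{a\mid(a,0)\in\mathcal D\}$ is dense in $\mathcal X$, and the set $\{b\mid(0,b)\in\mathcal D\}$ is dense in $\mathcal Y$;*

(vii) *$\mathcal D_{\min}$ is dense in $\mathcal X\times\mathcal Y$.*

*Proof.* Theorem 5(iii) gives (i) ⇒ (ii). By definition, (ii) implies (iii), and (iii) implies both (iv) and (vi). Lemma 6 gives (iv) ⇒ (v).

(v) ⇒ (i). System (9) is solvable for a dense set of $(c,b)$. Hence the convex set $A\mathcal X+C$ is dense, and the SRCQ holds. By Theorem 5(ii), $H$ is copositive on $A^{-1}C$. By (D2) and (D3), system (9) has a $C^1$ solution on an open dense definable set. Proposition 11(a) now gives the SOSC.

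(vi) ⇒ (i). Lemma 6(i) gives the SRCQ, so $H$ is again copositive on $A^{-1}C$. By Lemma 6(ii) and (8), every $a$ with $(a,0)\in\mathcal D$ belongs to $R_+$. Proposition 8 gives the SOSC.

(i) ⇔ (vii). Assume (i). By Theorem 5, for small $p$ there are points $x\in X(p)$ that tend to $\bar x$ as $p\to0$, with multipliers that tend to $\bar y$. Isolated calmness yields (3) for these pairs, so $\mathcal D_{\min}=\mathcal X\times\mathcal Y$. The converse is Proposition 13. □

Statement (vii) assumes no optimality at the reference point. When the multiplier is unique, it leads to a criterion that involves only primal solutions.

COROLLARY 15. *Let $\mathcal K$ be as in Theorem 14, and let $M(\bar x,0)=\{\bar y\}$. Then ${\rm dist}(\bar x,X(p))=O(\|p\|)$ as $0\ne p\to0$ if and only if the SRCQ and the SOSC hold.*

*Proof.* The recession cone $\ker A^*\cap\mathcal N_{\mathcal K}(G(\bar x))$ of $M(\bar x,0)$ is trivial, so the RCQ holds. By Theorem 5(i), local minimizers that tend to $\bar x$ have multipliers that tend to $\bar y$. The estimate therefore gives (vii), and hence (i). The converse was shown in the last step of the preceding proof. □

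The next result measures how badly inner calmness can fail. It uses the expansion

$$\Pi_{\mathcal K}(\bar z+\zeta)=\Pi_{\mathcal K}(\bar z)+\Pi_0(\zeta)+O(\|\zeta\|^2). \tag{13}$$

This expansion holds whenever $\Pi_{\mathcal K}$ is strongly semismooth. That is the case for polyhedra, second-order cones [4], PSD cones [15] and their products.

COROLLARY 16. *Let $\mathcal K$ be as in Theorem 14 and satisfy (13). Let $f$ and $G$ be $C^3$, and let $\bar x\in X(0)$. Then exactly one of the following holds:*

(a) *$S_{\rm KKT}$ is robustly isolated calm;*

(b) *there are a nonempty open cone $\mathcal O\subset\mathcal X\times\mathcal Y$ and $\gamma>0$ such that, for all small $p\in\mathcal O$,*

$$\|(x,y)-(\bar x,\bar y)\|\ge\gamma\|p\|^{1/2}\quad\forall\,(x,y)\in S_{\rm KKT}(p).$$

*Proof.* The two statements are clearly incompatible. If (a) fails, then by Theorem 14 the range $R$ of $\Psi_0$ is a cone that is not dense. So for some $\varepsilon>0$ the open cone

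$$\mathcal O:=\{p\mid{\rm dist}(p,R)>\varepsilon\|p\|\}$$

is nonempty. Under the present assumptions the remainder in (7) is $O(\|w\|^2)$. Thus, if $p\in\mathcal O$ and $\Psi(\bar w+w)=p$ with $w$ small, then

$$\varepsilon\|p\|<\|p-\Psi_0(w)\|=O(\|w\|^2).$$

For the corresponding KKT point, $\|w\|=O(\|(x,y)-(\bar x,\bar y)\|+\|p\|)$, and (b) follows. □

The exponent $1/2$ is sharp. For the minimization of $x^3$ over $x\ge0$ the SOSC fails, yet every perturbed problem has a KKT point of norm $O(\|p\|^{1/2})$.

Example 1 shows that Theorem 14 needs cone reducibility. The next example shows that local optimality cannot be deleted from statements (ii) and (iii) without losing their equivalence. Matrices of this type are known in linear complementarity theory.

EXAMPLE 2. Let $\mathcal K=\Re^3_+$, let $G$ be the identity, and let $f(x)=\frac12\langle x,Hx\rangle$ with

$$H=\begin{bmatrix}-1&2&1\\2&-1&1\\1&1&0\end{bmatrix}.$$

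With $u=x+b$ and $c=a+Hb$, the KKT system is $0\le u\perp Hu-c\ge0$. By symmetry assume $c_1\ge c_2$, and put $m:=\max\{-c_1,c_3\}$. A solution is

$$u=\begin{cases}(m,\,0,\,m+c_1)&\text{if } m\ge0,\\(0,\,-c_2,\,0)&\text{if } m<0,\ c_1+2c_2\le0,\\ \frac13(c_1+2c_2,\,2c_1+c_2,\,0)&\text{otherwise.}\end{cases}$$

So $S_{\rm KKT}$ is inner calm for $(\bar x,\bar y)=(0,0)$. It is not isolated calm, because every $u=(0,0,s)$ with $s\ge0$ solves the unperturbed system.

Finally, we show that definability cannot be omitted. We construct a cone that is smooth away from its vertex and has a face with infinitely many extreme rays.

EXAMPLE 3. Let $\Theta:=\{1,\frac12,\frac14,\dots\}$, and let $P\subset\Re^2$ be the closed convex hull of the points $(\pm\theta,\theta^2)$, $\theta\in\Theta$. Define

$$\phi(w):=\int_{\|\nu\|=1}\Big(\langle\nu,w\rangle-\max_{w'\in P}\langle\nu,w'\rangle\Big)_+^3\,d\nu,\qquad B:=\{(w,\rho)\mid\phi(w)+\rho^2\le\rho\}.$$

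The function $\phi$ is convex and $C^2$, and it vanishes on $P$. Put $\Delta(w):={\rm dist}(w,P)$. For $w\notin P$, the bracket is at least $\Delta/2$ on an arc of length $\Delta/(\|w\|+2)$, so

$$\phi(w)\ge\Delta(w)^4/(8\|w\|+16).$$

Hence $B$ is compact and convex, and $\rho\ge\gamma\Delta(w)^4$ on $B$ for some $\gamma>0$. The boundary of $B$ is $C^2$, because $(0,\frac12)$ is a Slater point. The pointed cone

$$\mathcal K:=\{s(1,w,\rho)\mid s\ge0,\ (w,\rho)\in B\}\subset\Re^4$$

is therefore $C^2$-cone reducible. At the vertex one takes $\Xi$ to be the identity.

Let $G$ be the identity, let $\varepsilon:=1/400$, and put

$$f(x_0,x_1,x_2,x_3):=x_3+x_0x_2-(1-\varepsilon)x_1^2+|x_0|^{21/10}.$$

Take $\bar x=0$ and $\bar y=-\nabla f(0)$. Write $g(w):=w_2-(1-\varepsilon)w_1^2$. On $P$ we have $w_1^2\le w_2$ and $3\theta|w_1|\le2w_2+\theta^2$ for every $\theta\in\Theta$, as one checks at the generating points. Consequently, for $w\in P$ and $\theta\in\Theta$,

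$$g(w)\ge\varepsilon w_2,\qquad\text{and}\qquad g(w)\ge\theta^2/41\ \text{ if }\ \theta^2/3\le w_2\le2\theta^2/3. \tag{14}$$

*Isolated calmness fails.* On $\mathcal K$ we have

$$f\ge\gamma s\Delta^4-O(s^2\Delta)+s^{21/10}.$$

Treating $\Delta\le s^{1/5}$ and $\Delta>s^{1/5}$ separately shows that $f\ge0$ for small $s$. So $\bar x\in X(0)$. The SRCQ holds and the sigma term vanishes. Condition (6) fails for $d=(1,0,0,0)$. By Theorem 5(iii), $S_{\rm KKT}$ is not isolated calm.

*Inner calmness holds.* The multiplier is $a-\nabla f(x)$, so it suffices to find, for each small $p\ne0$, a local minimizer of norm $O(\|p\|)$. Put $t:=3\|p\|$, $\delta:=t^{1/10}$ and $(\hat a,\hat b):=p/t$. Substitute $x+b=ts(1,w,\rho)$ and divide the objective by $t^2$. Up to a constant, the result is

$$F=\Phi(s,w)+(t^{-1}-\hat a_3)s\rho+\delta|s-\hat b_0|^{21/10},\qquad\Phi(s,w):=s^2g(w)-s\,c(w).$$

Here $c(w)=c_0+c_1w_1+c_2w_2$, and $|c_i|\le1$. At the vertex of $\mathcal K$ we have $0\le F\le\delta$.

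Let $\theta$ be the largest element of $\Theta$ for which $\mu:=c_0+|c_1|\theta$ satisfies $|\mu|\ge2\theta^2$. If there is none, then $c_0=c_1=0$, and we set $\theta=\mu=0$. In all cases

$$|c_0|\le48\theta^2,\qquad|c_1|\le20\theta .$$

This is trivial for $\theta\ge1/2$. For $0<\theta\le1/4$ it follows from the failure of the defining inequality at $2\theta$ and $4\theta$. For $w\in P$ we deduce

$$c(w)\le\mu+\theta^2\le69\theta^2\ \text{ if } w_2\le\theta^2,\qquad c(w)\le180w_2\ \text{ if } w_2\ge\theta^2/3. \tag{15}$$

Set $s_0:=200/\varepsilon$ and $\Lambda:=(s_0+1)^3$. Choose $s_1\ge s_0$ with $(s_1-1)^2\ge69\Lambda s_1+3$. By (14) and (15),

$$\Phi(s,w)\ge\theta^2\quad\text{if } s\ge s_0,\ w\in P,\ w_2\ge\theta^2/3. \tag{16}$$

For small $t$, every point of $\mathcal K$ with $s\le s_1$ satisfies

$$F\ge s\qquad\text{or}\qquad F\ge\Phi(s,w')+\delta|s-\hat b_0|^{21/10}-\delta\ \text{ for some } w'\in P,\ \|w'-w\|\le\delta^2. \tag{17}$$

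Indeed, if $\Delta(w)>\delta^2$, then $\rho/t\ge\gamma t^{-1/5}$ while $\Phi=O(s)$, which gives the first inequality. Otherwise we project $w$ onto $P$ and use the Lipschitz continuity of $\Phi$. There are three cases.

*Case 1: $\theta^2\le\Lambda\delta$.* By (15) and (16), $\Phi(s_1,\cdot)\ge-69s_1\theta^2$ on $P$. Then (17) gives $F\ge2\delta$ wherever $s=s_1$. So a minimizer of $F$ over $\mathcal K\cap\{s\le s_1\}$ has $s<s_1$ and is a local minimizer over $\mathcal K$.

*Case 2: $\theta^2>\Lambda\delta$ and $\mu\le-2\theta^2$.* By (15) and (16), $\Phi(s_0,\cdot)\ge\theta^2$ on $P$. Then (17) gives $F>\delta$ wherever $s=s_0$, and we conclude as in Case 1.

*Case 3: $\theta^2>\Lambda\delta$ and $\mu\ge2\theta^2$.* Minimize $F$ over the compact part of $\mathcal K$ given by $s\le s_0$ and $sw_2\ge s\theta^2/2$. This set contains the point with

$$w=(\pm\theta,\theta^2),\qquad\rho=0,\qquad s=\mu/(4\varepsilon\theta^2),$$

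where the sign is chosen so that $c_1w_1\ge0$. At this point $g(w)=\varepsilon\theta^2$ and $c(w)\ge\mu/2$, so

$$F\le-25\mu^2/\theta^2+\theta^2<0 .$$

Note that $\delta^2<\theta^2/6$. On the boundary piece $s=s_0$, (16) and (17) give $F>0$. On the boundary piece $sw_2=s\theta^2/2$, (14), (15) and (17) give

$$F\ge\min_{s\ge0}\Big(\frac{\theta^2s^2}{41}-\frac{3\mu s}2\Big)-\theta^2\ge-24\mu^2/\theta^2-\theta^2 .$$

Since $\mu^2/\theta^2\ge4\theta^2$, the minimum is attained on neither piece. It is therefore a local minimum over $\mathcal K$.

In every case we have found a local minimizer with $s\le s_1$, and thus with $\|x\|=O(\|p\|)$. Statements (iii)–(vii) of Theorem 14 hold, while (i) and (ii) fail.

**5. Conclusions.** For definable $C^2$-cone reducible sets, the two halves of the robust isolated calmness are equivalent at a locally optimal solution. One implication is due to Ding, Sun and Zhang and holds for all $C^2$-cone reducible sets. The other, proved here, needs both the quadratic form of the sigma term and the tameness of the critical cone. Moreover, Lipschitz branches of perturbed local minimizers with convergent multipliers, along a dense set of directions, already force the SRCQ and the SOSC.

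Two questions remain open. Our proof gives no bound on the isolated calmness constant in terms of the inner calmness constant, and Example 3 suggests that any such bound must involve the complexity of the critical cone. We also do not know what replaces Corollary 15 when the multiplier is not unique, since different branches may then approach different multipliers.
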